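# A LIPSCHITZ IMPLICIT FUNCTION THEOREM FOR TAME GENERALIZED EQUATIONS AND COMPOSITE MULTIFUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $S$ be a closed-graph multifunction between finite-dimensional spaces that is semialgebraic or, more generally, definable in an o-minimal structure. We prove that its values admit local retractions that are jointly Lipschitz in the point and the parameter if and only if $S$ is Lipschitz-like and small spheres in its values can be filled continuously with a uniform linear bound on the diameter. The retractions can then be chosen definable. We deduce a Lipschitz implicit function theorem for definable composite generalized equations under the small-gain condition of Tron and Han, in arbitrary norms and without composition stability. It applies when the three multifunctions that solve the component inclusions have the filling property and their moduli are realized by continuous choices; convex values suffice. We also prove that a definable Lipschitz mapping whose Clarke Jacobian consists of surjective matrices has a definable Lipschitz local right inverse.

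**Key words:** *generalized equation, implicit function, Lipschitz-likeness, semiregularity, Lipschitz retraction, o-minimal structure*

**Mathematics Subject Classification:** *49J53, 49J52, 54C65, 14P10*

## 1 Introduction

The classical implicit function theorem describes the solutions of a regular equation by functions of the parameters. For a generalized equation
$$z\in H(x,p),$$
with $H$ set-valued, the theory of metric regularity provides estimates instead: near a solution for one parameter there is some solution for each nearby parameter. This paper asks when those solutions can be assembled into Lipschitz functions.

Our starting point is the work of Tron and Han [21] on the composite multifunction $H(x,p)=T(T_1(x),T_2(x,p))$, which continues [7, 11, 12, 17]. Under a small-gain condition $\lambda m\gamma l<1$ on the moduli of the components, they prove that $H(\cdot,\bar p)$ is semiregular with modulus $m\lambda/(1-\lambda m\gamma l)$. They also prove that the solution mapping is Lipschitz-like once the intermediate variables are included among the unknowns. To eliminate these variables they assume local composition stability. Even with algebraic data, all these hypotheses together do not give a continuous solution $x(p)$ (Example 4.5).

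Known selection theorems give either continuity alone or require strong hypotheses on the values.

- Michael's theorems [15] give continuous selections under convexity or connectivity assumptions.
- Ricceri [20] showed that the fixed points of a convex-valued contraction form a topological retract. Dontchev [9] obtained continuous, calm selections of $(F+g)^{-1}$ when $F^{-1}$ has convex values and the small-gain condition holds.
- For Lipschitz equations with surjective Clarke Jacobian, openness is due to Pourciau [19], and continuous selections are constructed in [2].
- The Steiner point gives Lipschitz selections of convex-valued mappings [3, Chapter 9]. However, it enlarges the moduli by a factor depending on the dimension, and it does not preserve semialgebraicity. Definable Lipschitz selections for affine values are obtained in [18].
- For nonconvex sets, the extension theorems of [1, 14] assume that Lipschitz spheres already have controlled *Lipschitz* fillings.

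Our main result, Theorem 3.4, shows that for definable data in finite dimensions, *continuous* fillings suffice. A definable closed-graph multifunction has a local Lipschitz family of retractions onto its values exactly when it is Lipschitz-like and small spheres in its values can be filled continuously with a linear bound on the diameter. Such a family gives Lipschitz selections, with a common constant, through all nearby points of the graph. It can be chosen definable, so these selections are also semismooth [5]. To our knowledge the result is new even without parameters, where it characterizes the compact semialgebraic Lipschitz neighborhood retracts.

The theorem turns continuous iterative constructions into Lipschitz implicit function theorems. We apply it to definable composite equations whose component solution mappings have convex values, or satisfy weaker topological conditions (Theorem 4.1), and to definable equations under Clarke's rank condition (Theorem 4.4).

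An infinite iteration normally destroys Lipschitz bounds, so our proof constructs one that stops after a bounded number of steps. It borrows two ideas. Organizing a set by its directions of approximate translation invariance comes from the stratifications of Mostowski [16] and Halupczok [13]. Counting the scales at which a set is not nearly conical comes from quantitative stratification [6]. No theorem from these works is needed.

Section 2 fixes the terminology. Section 3 proves the characterization, and Section 4 contains the applications and examples.

## 2 Preliminaries

All spaces are finite-dimensional. We write $|\cdot|$ for the Euclidean norm, $d(x,C)$ for the Euclidean distance to a set, with $d(x,\emptyset)=+\infty$, and $B(x,r)$, $\overline B(x,r)$ for open and closed Euclidean balls. Other norms are written $\|\cdot\|$ or $\nu$. The orthogonal projection onto a subspace $V$ is $\Pi_V$.

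Let $S:\mathbb R^k\rightrightarrows\mathbb R^n$ and $(\bar p,\bar x)\in\operatorname{gph}S$. The following properties are understood around this point.

**Definition 2.1.** $S$ is *Lipschitz-like for the norm $\nu$* on $\mathbb R^k$ if, for all $(p,x,p')$ near $(\bar p,\bar x,\bar p)$ with $x\in S(p)$, there is a point $\sigma(p,x,p')\in S(p')$ such that
$$\|\sigma(p,x,p')-x\|\le\nu(p-p').$$
It is *continuously Lipschitz-like for $\nu$* if $\sigma$ can be chosen continuous. It is *Lipschitz-like* if it is Lipschitz-like for some norm.

The last notion is the usual Aubin property. It implies that $(p,x)\mapsto d(x,S(p))$ is Lipschitz near $(\bar p,\bar x)$.

**Definition 2.2.** A *Lipschitz retraction for $S$* is a Lipschitz mapping $R$, defined on a neighborhood of $(\bar p,\bar x)$, such that
$$R(p,x)\in S(p),\qquad R(p,x)=x\ \text{ whenever }x\in S(p).$$

**Definition 2.3.** $S$ has the *linear filling property* if there are $K\ge1$ and neighborhoods $\mathcal U$ of $\bar p$ and $\mathcal V$ of $\bar x$ with the following property. For $p\in\mathcal U$ and any simplex $\Delta$ with $1\le\dim\Delta\le n$, every continuous $\varphi:\partial\Delta\to S(p)\cap\mathcal V$ has a continuous extension $\tilde\varphi:\Delta\to S(p)$ such that
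$$\operatorname{diam}\tilde\varphi(\Delta)\le K\operatorname{diam}\varphi(\partial\Delta).$$

This is a form of linear local contractibility. It concerns each value separately, and it holds when the values are convex.

Throughout, *definable* refers to a fixed o-minimal expansion of the real field. The reader may substitute "semialgebraic". We use the following standard facts [10].

- **(D1)** Sets described by first-order formulas in definable data are definable. A definable family of nonempty sets has a definable selection.
- **(D2)** In a definable family, the number of connected components is uniformly bounded. Any two points of a component can be joined in it by a path from one fixed definable family of paths. (This follows from definable triviality and triangulation.)
- **(D3)** A definable function of one variable is piecewise $C^1$ and monotone. The number of pieces is uniformly bounded in a definable family.
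- **(D4)** Definable images and closures do not increase dimension. A compact definable set is homeomorphic to a polyhedron of the same dimension.

A *unit normal* to a closed set $A$ at $a\in A$ is a vector $(w-a)/|w-a|$, where $w\notin A$ and $a$ is a nearest point of $A$ to $w$. It is orthogonal to the velocity of every differentiable curve in $A$ passing through $a$.

## 3 Lipschitz Retractions for Definable Multifunctions

Let $E=\mathbb R^N$, let $A\subset E$ be closed and definable, and fix $\bar w\in A$. Write $d(w):=d(w,A)$.

Given a subspace $V\subset E$, a *$V$-correction* is a definable Lipschitz mapping $f:E\to E$ that fixes every point of $A$ and satisfies $f(w)-w\in V^\perp$ for all $w$. Compositions of $V$-corrections are $V$-corrections. If $f$ has Lipschitz constant $L$, then
$$|f(w)-w|\le(L+1)d(w),\qquad d(f(w))\le Ld(w). \tag{3.1}$$

We will use the following elementary observation. A mapping on $E$ that is bounded by a multiple of $d$, and has uniformly bounded local Lipschitz constants on $E\setminus A$, is Lipschitz.

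The first lemma turns unrelated continuous approximate projections into one definable Lipschitz mapping.

**Lemma 3.1.** *Let $K\ge1$, $\Lambda:=(7K)^{N+1}$ and $\alpha:=1/(2\Lambda^2)$. Suppose that for every closed ball $B$ of radius $t$ contained in some fixed neighborhood of $\bar w$, there is a continuous $\pi_B:B\to E$ with*
$$|\pi_B(w)-w|\le Kd(w)+\alpha t,\qquad d(\pi_B(w))\le\alpha t\qquad(w\in B).$$
*Then there is a $\{0\}$-correction $g$ such that $|g(w)-w|\le\Lambda d(w)$ on $E$ and $d(g(w))\le d(w)/2$ near $\bar w$.*

*Proof.* Let $U'$ be a small open ball around $\bar w$, and put $\Omega:=U'\setminus A$ and $\eta:=\alpha\Lambda$. We may assume $\Omega\ne\emptyset$. For $w\in\Omega$ define
$$d_w(v):=\frac{d(w+d(w)v)}{d(w)}.$$
This function is 1-Lipschitz, and $d_w(0)=1$. Apply the hypothesis to $\overline B(w,\Lambda d(w))$, rescale, and approximate uniformly within $\eta$. We obtain a polynomial mapping $\pi_w$ such that
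$$|\pi_w(v)-v|\le Kd_w(v)+2\eta,\qquad d_w(\pi_w(v))\le2\eta\qquad(|v|\le\Lambda).$$
These points $v$ and $\pi_w(v)$ lie in a ball $B'$ independent of $w$.

Take a finite $\eta$-net $\mathcal M$ of $B'$ and put $\Theta(w):=(d_w(v))_{v\in\mathcal M}$. By (D4), the closure $\Gamma$ of $\Theta(\Omega)$ is compact and has covering dimension at most $N$. It therefore has a cover by nonempty relatively open sets $O_1,\dots,O_J$, of diameter at most $\eta$ in the maximum norm, such that no point belongs to more than $N+1$ of them.

Choose semialgebraic functions $\chi_j$ with values in $[0,1]$, Lipschitz on $\Gamma$ and vanishing on $\Gamma\setminus O_j$, such that at each point of $\Gamma$ some $\chi_j$ equals 1. They are obtained by shrinking the cover to a closed one and truncating suitable polynomials.

Pick $w_j\in\Omega$ with $\Theta(w_j)\in O_j$, and set $\pi_j:=\pi_{w_j}$. If $\Theta(w)\in O_j$, then $|d_w-d_{w_j}|\le3\eta$ on $B'$. Hence
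$$|\pi_j(v)-v|\le Kd_w(v)+5K\eta,\qquad d_w(\pi_j(v))\le5\eta\qquad(|v|\le\Lambda). \tag{3.2}$$

For $w\in\Omega$, define $v_0:=0$ and
$$v_j:=v_{j-1}+\chi_j(\Theta(w))\,\min\{1,d_w(v_{j-1})/\eta\}\,\big(\pi_j(v_{j-1})-v_{j-1}\big).$$
As long as $|v_{j-1}|\le\Lambda$, (3.2) gives
$$|v_j-v_{j-1}|\le6Kd_w(v_{j-1}),\qquad d_w(v_j)\le7Kd_w(v_{j-1}).$$
At most $N+1$ steps are nonzero. By induction, $|v_j|\le6K\sum_{i=0}^N(7K)^i\le\Lambda$ for all $j$.

At a step with $\chi_j(\Theta(w))=1$ we have $d_w(v_j)\le7K\eta$. Indeed, either $d_w(v_{j-1})\le\eta$, or $v_j=\pi_j(v_{j-1})$. At most $N$ nonzero steps follow, so $d_w(v_J)\le\Lambda\eta=1/2$.

The mapping $\Theta$ and, inductively, the mappings $w\mapsto v_j$ are definable and have local Lipschitz constants $O(1/d(w))$. Thus $d(w)v_J$ has bounded local Lipschitz constants on $\Omega$. Let $\psi:E\to[0,1]$ be a semialgebraic Lipschitz function, supported in $U'$ and equal to 1 near $\bar w$. Put $g(w):=w+\psi(w)d(w)v_J$ on $\Omega$, and $g(w):=w$ elsewhere. This mapping has the required properties. □

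The next lemma says that, in each translate of a subspace $W$ and away from boundedly many points, $A$ is nearly invariant in some direction of $W$.

**Lemma 3.2.** *Let $U=B(\bar w,r_0)$, let $\varepsilon>0$, and let $\mathcal N$ be a finite $(\varepsilon/2)$-net in the unit sphere of a subspace $W\ne\{0\}$. For $e\in\mathcal N$, let $A_e$ be the set of points of $A$ having a unit normal $u$ with $|\langle u,e\rangle|>\varepsilon$. Put*
$$\rho(w):=\min\Big\{r_0,\ \max_{e\in\mathcal N}d(w,A_e)\Big\}.$$
*There is $C_1\ge1$ such that, for every translate $\ell$ of $W$ meeting $\overline U$, some set $Q_\ell\subset\ell\cap\overline U$ of at most $C_1$ points satisfies*
$$d(y,Q_\ell)\le C_1\rho(y)\qquad(y\in\ell\cap\overline U). \tag{3.3}$$

*Proof.* The function $\rho$ is definable and 1-Lipschitz. Put $D:=\ell\cap\overline U$ and $D_s:=\{y\in D:\rho(y)\le s\}$. We claim that each component of $D_s$ has diameter at most $Cs$, with $C$ independent of $\ell$ and $s$. This is clear for $s\ge r_0$, and the case $s=0$ follows by letting $s\downarrow0$.

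Let $0<s<r_0$, and join two points of a component by a path $y(t)$ as in (D2). Wherever $y'(t)\ne0$, choose $e\in\mathcal N$ within $\varepsilon/2$ of $y'(t)/|y'(t)|$. Since $d(y(t),A_e)\le s$, there are $a(t)\in A$ and a unit normal $u(t)$ at $a(t)$ with
$$|y(t)-a(t)|\le2s,\qquad|\langle u(t),y'(t)\rangle|\ge\tfrac\varepsilon2|y'(t)|.$$
By (D1), these choices can be made definably in $t$, $\ell$, $s$ and the endpoints. With finitely many exceptions, $\langle u(t),a'(t)\rangle=0$, and hence
$$\tfrac\varepsilon2|y'(t)|\le|(y-a)'(t)|.$$
Each coordinate of $y-a$ is bounded by $2s$ and, by (D3), has a uniformly bounded number of monotone pieces. Integration bounds the length of the path by $Cs$. This proves the claim.

Let $Q_\ell$ consist of one point from each component of the set of local minimizers of $\rho$ on $D$. Its cardinality is uniformly bounded by (D2). A function on $D$ has at most countably many local minimum values, so $\rho$ is constant on each of these components.

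Given $y\in D$, consider the component of $D_{\rho(y)}$ containing $y$. It is compact and relatively open in $D_{\rho(y)}$. A minimizer of $\rho$ on it is therefore a local minimizer on $D$. Thus this component contains a whole component of local minimizers, and hence a point of $Q_\ell$. The claim gives (3.3). □

We now pass from approximate projections to exact ones.

**Proposition 3.3.** *Let $g$ be a $\{0\}$-correction such that $|g(w)-w|\le\Lambda d(w)$ on $E$, where $\Lambda\ge1$, and $d(g(w))\le d(w)/2$ on $U=B(\bar w,r_0)$. Put $\varepsilon:=1/(8N\Lambda)$. For a subspace $V$, let $r_V(w)$ be the distance from $w$ to*
$$(E\setminus U)\cup\{a\in A:\ |\Pi_Vu|>\varepsilon\dim V\text{ for some unit normal }u\text{ at }a\}.$$
*Then there are a $V$-correction $f_V$ and a number $c_V>0$ such that*
$$d(w)\le c_Vr_V(w)\ \Longrightarrow\ f_V(w)\in A.$$

*Proof.* We use downward induction on $\dim V$. If $V=E$ and $w\notin A$, a nearest point to $w$ has a unit normal, and $1>\varepsilon N$. Hence $r_E(w)\le d(w)$, and we can take $f_E=\mathrm{id}$ and $c_E=1/2$.

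Suppose that $W:=V^\perp\ne\{0\}$ and that the assertion holds in higher dimensions. Take $\mathcal N$, $\rho$, $C_1$ and $Q_\ell$ from Lemma 3.2. Note that $d\le\rho$ on $\overline U$.

We say that a statement holds for *close* points if, for some $c_0>0$, it holds whenever $0<d(w)\le c_0r_V(w)$. Since $d$ and $r_V$ are 1-Lipschitz, the following is true for each fixed $C$: by decreasing $c_0$, we can ensure that all points within $Cd(w)$ of a close point $w$ lie in $U$ and have ratio $d/r_V$ as small as we wish. Every auxiliary point below lies within such a distance of $w$, with $C$ independent of $c_0$.

**Step 1: points with an additional invariant direction.** Let $q$ be the composition, in any order, of the mappings $f_{V+\mathbb Re}$, $e\in\mathcal N$. It is a $V$-correction. We claim that, for some $\beta\in(0,1]$,
$$d(w)\le\beta\min\{\rho(w),r_V(w)\}\ \Longrightarrow\ q(w)\in A. \tag{3.4}$$

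Since $|\Pi_{V+\mathbb Re}u|\le|\Pi_Vu|+|\langle u,e\rangle|$, some $e\in\mathcal N$ satisfies $r_{V+\mathbb Re}(w)\ge\min\{\rho(w),r_V(w)\}$. By (3.1), the factors preceding $f_{V+\mathbb Re}$ move $w$ by at most a fixed multiple of $d(w)$. For small $\beta$, the factor $f_{V+\mathbb Re}$ therefore sends the resulting point into $A$. The remaining factors fix it.

**Step 2: halving the distance within a translate of $W$.** Define the $V$-correction
$$h(w):=w+\Pi_W\big(g(g(w))-w\big).$$
For close $w$, we have $d(g(g(w)))\le d(w)/4$ and $|g(g(w))-w|\le2\Lambda d(w)$. The segment from $g(g(w))$ to $h(w)$ is parallel to $V$ and has length at most $2\Lambda d(w)$.

If $x\notin A$ is on this segment and $a$ is a nearest point to $x$, then $|a-w|<r_V(w)$. Thus $u:=(x-a)/|x-a|$ satisfies $|\Pi_Vu|\le N\varepsilon$. The upper directional derivative of $d$ at $x$ in a direction $v\in V$ is at most $\langle u,v\rangle\le N\varepsilon|v|$. Consequently,
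$$d(h(w))\le\tfrac14d(w)+2\Lambda N\varepsilon\,d(w)=\tfrac12d(w).$$

**Step 3: exceptional scales.** Put $\beta':=\beta/(10C_1)$. For $c\in Q_\ell$, a unit vector $v\in W$ and $\mu>0$, let
$$\phi(c,v,\mu):=\min\{1,\ d(c+\mu v)/\mu\}.$$
There is a set $\Sigma_\ell\subset[0,\infty)$, of cardinality bounded independently of $\ell$, with the following properties:

- it contains $0$, $\rho(c)$ and $|c-c'|$ for all $c,c'\in Q_\ell$;
- if $\mu,\mu'$ lie in the same component of $(0,\infty)\setminus\Sigma_\ell$, then
$$|\phi(c,v,\mu)-\phi(c,v,\mu')|\le3\beta'\quad\text{for all }c\text{ and }v. \tag{3.5}$$

To obtain (3.5), include the boundary points of the sets $\{\mu:\phi(c,v,\mu)\le j\beta'\}$, where $c\in Q_\ell$, $0\le j\le\lceil1/\beta'\rceil$, and $v$ runs through a fixed finite $\beta'$-net of the unit sphere of $W$. Their number is uniformly bounded by (D2). Then use that $\phi$ is 1-Lipschitz in $v$.

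**Step 4: a correction that jumps to the next exceptional scale.** Let $L\ge1$ be a Lipschitz constant of $q$, and set
$$C_2:=\sqrt N\,C_1,\qquad\tau:=\frac1{6C_2L},\qquad M:=10C_1.$$
Fix $i$ with $2^{-i}\le\beta'\tau/2$, and an orthonormal basis $(e_j)$ of $W$. Let $\chi$ equal 1 on $[0,1]$ and 0 on $[2,\infty)$, and be affine in between. For $w\notin A$ define
$$y:=h^i(w),\qquad s:=\tau d(w),$$
$$b_j:=\max\{\langle e_j,v\rangle-C_1\rho(y+v):\ v\in W,\ |v|\le2C_1s\},\qquad b:=\sum_jb_je_j,$$
$$\tilde y:=y+\chi(\rho(y)/s)\,b,\qquad\Psi(w):=q(\tilde y).$$
Put $\Psi(w):=w$ on $A$.

The substitution $v=2C_1sv'$ shows that $b$ is Lipschitz in $w$. Where $\rho(y)\le2s$, we have $|b|\le2C_2s$, and $\chi(\rho(y)/s)$ has local Lipschitz constant $O(1/s)$. Elsewhere this factor vanishes. Hence $\Psi$ is a $V$-correction.

For close $w$, Step 2 gives $d(y)\le\beta's/2$. Therefore $d(\tilde y)\le3C_2s$, and
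$$d(\Psi(w))\le d(w)/2. \tag{3.6}$$

Let $\ell:=w+W$, and let $t$ be the largest element of $\Sigma_\ell$ below $s$. We claim that there is a constant $C_3$ such that, for close $w$,
$$\Sigma_\ell\cap[s/M,Ms]=\emptyset\ \Longrightarrow\ d(\Psi(w))\le C_3t. \tag{3.7}$$

Assume the left-hand side. Then $t<s/M$, and $(t,Ms]$ does not meet $\Sigma_\ell$. If $\rho(y)\ge2s$, then $\tilde y=y$, and (3.4) gives $\Psi(w)\in A$.

Otherwise, (3.3) provides $c\in Q_\ell$ with $|y-c|\le2C_1s$. We have $\rho(c)\le2s+2C_1s\le Ms$ and $\rho(c)\in\Sigma_\ell$, so
$$d(c)\le\rho(c)\le t.$$
Likewise, every $c'\in Q_\ell$ satisfies either $|c'-c|\le t$ or $|c'-c|>10C_1s$. It follows from (3.3) that
$$|x-c|\le C_1\rho(x)+t\qquad(x\in\ell,\ |x-c|\le5C_1s). \tag{3.8}$$

Taking $v=c-y$ in the definition of $b_j$ gives $b_j\ge\langle e_j,c-y\rangle-C_1t$. Applying (3.8) to $x=y+v$ gives $b_j\le\langle e_j,c-y\rangle+t$. Thus $|y+b-c|\le C_2t$. Put
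$$y^*:=y+\chi(\rho(y)/s)(c-y),\qquad\mu:=|y^*-c|.$$
Then $y^*$ lies on the segment $[c,y]$, and $|\tilde y-y^*|\le C_2t$. There are two cases.

• *Case 1: $\beta'\mu\le C_2t$.* Then $d(\tilde y)\le t+\mu+C_2t$. This gives (3.7) with $C_3:=L(1+C_2/\beta'+C_2)$.

• *Case 2: $\beta'\mu>C_2t$.* Since $\mu>0$, we have $\rho(y)>s$, so $|y-c|\ge s-t\ge s/2$. Both $\mu$ and $|y-c|$ belong to $(t,Ms]$, and $d(y)/|y-c|\le\beta'$. By (3.5), and because $4\beta'<1$, we get $d(y^*)\le4\beta'\mu$. Hence $d(\tilde y)\le5\beta'\mu$. On the other hand, (3.8) yields
$$\rho(\tilde y)\ge\frac{\mu-t}{C_1}-C_2t\ge\frac{\mu}{2C_1}.$$
Thus $d(\tilde y)\le\beta\rho(\tilde y)$, and $\Psi(w)\in A$ by (3.4). This completes the proof of (3.7).

**Step 5: termination.** By (3.1) and (3.6), we can choose $c_V$ so small that, whenever $d(w)\le c_Vr_V(w)$, every iterate $w_j:=\Psi^j(w)$ either belongs to $A$ or is close enough for Step 4 to apply. All iterates lie in the same translate $\ell=w+W$. The numbers $s_j:=\tau d(w_j)$ satisfy $s_{j+1}\le s_j/2$.

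Put $M':=\max\{M,\tau C_3\}$. For each positive $\sigma\in\Sigma_\ell$, the interval $[\sigma/M',M'\sigma]$ contains at most $2\log_2M'+1$ of the numbers $s_j$.

If $s_j>0$ lies in none of these intervals, let $t_j$ be the largest element of $\Sigma_\ell$ below it. By (3.7), $s_{j+1}\le M't_j$. Any later positive term outside all the intervals is then smaller than $t_j$. So there are at most $\#\Sigma_\ell$ terms of this kind.

The number of positive terms is therefore bounded by an integer $J$ independent of $w$. The $V$-correction $f_V:=\Psi^J$ has the required property. □

We can now prove the main result.

**Theorem 3.4.** *Let $S:\mathbb R^k\rightrightarrows\mathbb R^n$, $k\ge0$, have a closed definable graph, and let $\bar x\in S(\bar p)$. The following assertions, understood around $(\bar p,\bar x)$, are equivalent:*

(a) *$S$ has a definable Lipschitz retraction;*

(b) *$S$ has a Lipschitz retraction;*

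(c) *$S$ is Lipschitz-like and has the linear filling property;*

(d) *$S$ is Lipschitz-like, and there are $K\ge1$ and a neighborhood $\mathcal V$ of $\bar x$ such that, for each $p$ near $\bar p$, some continuous mapping $\pi_p:\mathcal V\to S(p)$ satisfies*
$$|\pi_p(x)-x|\le Kd(x,S(p))\qquad(x\in\mathcal V).$$

*No regularity of $\pi_p$ with respect to $p$ is required in* (d).

*Proof.* • Clearly (a) implies (b). Assume (b). The choice $\sigma(p,x,p'):=R(p',x)$ shows that $S$ is Lipschitz-like. To fill $\varphi:\partial\Delta\to S(p)$, extend it continuously into the convex hull of its image and compose with $R(p,\cdot)$. This proves (c).

• Assume (c), with filling constant $K'$. We use the classical extension over skeleta. Fix $p$, and take a locally finite triangulation of $\mathbb R^n\setminus S(p)$ in which each simplex $\Delta$ has diameter at most its distance $\delta_\Delta$ from $S(p)$. Keep the simplices that meet a small ball $\mathcal V$ around $\bar x$, together with their faces. Send each vertex to a nearest point of $S(p)$.

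Suppose that $\pi_p$ has been defined on the $j$-skeleton and satisfies the estimate in (d) with constant $K_j$, where $K_0=1$. The boundary of a $(j+1)$-simplex $\Delta$ then has image of diameter at most $(1+4K_j)\delta_\Delta$. Filling it gives the estimate on $\Delta$ with
$$K_{j+1}:=K'(1+4K_j)+2K_j+1.$$
Since $d(\bar x,S(p))\to0$ as $p\to\bar p$, all these images lie in the neighborhood of Definition 2.3 when $\mathcal V$ is small and $p$ is near $\bar p$. Finally, put $\pi_p(x):=x$ on $S(p)$. The estimate gives continuity at these points, and (d) follows.

• Assume (d). Put $N:=k+n$. Let $\Lambda$ and $\alpha$ be the constants of Lemma 3.1 for $2K$, and put $\varepsilon:=1/(8N\Lambda)$. Rescaling the parameter does not change $K$. We may therefore assume that $S$ is Lipschitz-like in the Euclidean norms with a modulus $\varepsilon'\le\min\{\varepsilon,\alpha/K\}$.

Let $A:=\operatorname{gph}S$ and $\bar w:=(\bar p,\bar x)$. For $w=(p,x)$ near $\bar w$, comparison with a nearest point of $A$ gives $d(x,S(p))\le2d(w)$. On a small ball $B$ near $\bar w$, with center $(p_0,x_0)$ and radius $t$, define $\pi_B(p,x):=(p,\pi_{p_0}(x))$. Then
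$$|\pi_B(w)-w|\le2Kd(w)+K\varepsilon't,\qquad d(\pi_B(w))\le\varepsilon't.$$
Lemma 3.1 thus supplies the mapping $g$ required in Proposition 3.3.

Let $V:=\mathbb R^k\times\{0\}$, and let $(p^*,x^*)$ be a unit normal to $A$ at a point $(p,x)$ near $\bar w$. For small $t>0$ there is $x_t\in S(p+tp^*)$ with $|x_t-x|\le\varepsilon't|p^*|$. The definition of a normal gives
$$t|p^*|^2+\langle x^*,x_t-x\rangle\le O(t^2),$$
so $|p^*|\le\varepsilon'$. Hence $r_V(\bar w)>0$.

By Proposition 3.3, $f_V$ maps a neighborhood of $\bar w$ into $A$. Being a $V$-correction, it has the form $f_V(p,x)=(p,R(p,x))$, and $R$ is a definable Lipschitz retraction for $S$. □

**Corollary 3.5.** *A compact definable set $A\subset\mathbb R^n$ is a Lipschitz retract of one of its neighborhoods if and only if, regarded as a constant multifunction, it has the linear filling property around each of its points. The retraction can then be chosen definable.*

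*Proof.* Necessity follows from Theorem 3.4. For sufficiency, its proof with $k=0$ gives, for each $a\in A$, a $\{0\}$-correction mapping an open neighborhood of $a$ into $A$. Finitely many of these neighborhoods cover $A$. Since the corresponding corrections are continuous and fix $A$, their composition maps a neighborhood of $A$ into $A$. □

**Remark 3.6.** (i) Under the conditions of Theorem 3.4, every $(p_0,x_0)\in\operatorname{gph}S$ near $(\bar p,\bar x)$ lies on the definable selection $p\mapsto R(p,x_0)$. These selections have a common domain and a common Lipschitz constant.

(ii) Definability cannot be omitted. The von Koch arc has the linear filling property, because each subarc has diameter comparable to the distance between its endpoints. It contains no nonconstant rectifiable path, so it has no local Lipschitz retraction.

## 4 Lipschitz Implicit Functions

### 4.1 Generalized equations governed by a composite multifunction

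Let $X,Y_1,Y_2,Z,P$ be finite-dimensional spaces with arbitrary norms. Consider $T_1:X\rightrightarrows Y_1$, $T_2:X\times P\rightrightarrows Y_2$ and $T:Y_1\times Y_2\rightrightarrows Z$. In the notation of [21], put
$$H(x,p):=T(T_1(x),T_2(x,p)),\qquad\mathbb S_H(z,p):=\{x:z\in H(x,p)\},$$
$$\mathbb S_{\mathcal E_H}(z,p):=\{(x,y_1,y_2):\ y_1\in T_1(x),\ y_2\in T_2(x,p),\ z\in T(y_1,y_2)\}.$$
The three component inclusions are solved by
$$F_0(y_1):=T_1^{-1}(y_1),\qquad F_1(y_2,z):=\{y_1:z\in T(y_1,y_2)\},\qquad F_2(x,p):=T_2(x,p).$$
Fix $\bar w=(\bar x,\bar y_1,\bar y_2)\in\mathbb S_{\mathcal E_H}(\bar z,\bar p)$. All local properties below refer to the corresponding points of the graphs.

**Theorem 4.1.** *Let $T_1,T_2,T$ have closed definable graphs, and let $m,\lambda,\gamma,l,\theta>0$. Suppose that*

(i) *$F_0$ is continuously Lipschitz-like for the norm $m\|y_1\|$;*

(ii) *$F_1$ is continuously Lipschitz-like for the norm $\lambda(\gamma\|y_2\|+\|z\|)$;*

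(iii) *$F_2$ is continuously Lipschitz-like for the norm $l\|x\|+\theta\|p\|$;*

(iv) *$F_0,F_1,F_2$ have the linear filling property;*

(v) *$\lambda m\gamma l<1$.*

*Then*

(a) *$\mathbb S_{\mathcal E_H}$ has a definable Lipschitz retraction;*

(b) *for every $\kappa>\kappa_0:=m\lambda/(1-\lambda m\gamma l)$, there is a definable Lipschitz function $x(z,p)$, defined near $(\bar z,\bar p)$, such that*
$$z\in H(x(z,p),p),\qquad\|x(z,p)-\bar x\|\le\kappa\big(\|z-\bar z\|+\gamma\theta\|p-\bar p\|\big).$$

*Proof.* Translate the reference points to the origin. Write $\xi=(z,p)$, $w=(x,y_1,y_2)$, $S:=\mathbb S_{\mathcal E_H}$ and
$$G(w,\xi):=F_0(y_1)\times F_1(y_2,z)\times F_2(x,p).$$
Then $S(\xi)=\{w:w\in G(w,\xi)\}$, and $S$ has a closed definable graph.

Suppose that $w^0,w^1,\xi$ are small and $w^1\in G(w^0,\xi)$. The continuous choices in (i)–(iii) move $w^j\in G(w^{j-1},\xi)$ to a point $w^{j+1}\in G(w^j,\xi)$. If $a_j,b_j,c_j$ are the norms of the three components of $w^j-w^{j-1}$, then
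$$a_{j+1}\le mb_j,\qquad b_{j+1}\le\lambda\gamma c_j,\qquad c_{j+1}\le la_j.$$
Each increment is thus multiplied by at most $\lambda m\gamma l$ in three steps. The iterates remain in the relevant neighborhoods and converge uniformly to a point $w^\infty\in S(\xi)$. This point depends continuously on $(w^0,w^1,\xi)$, and
$$|w^\infty-w^0|\le C|w^1-w^0|,\qquad\|x^\infty-x^0\|\le\frac{a_1+mb_1+m\lambda\gamma c_1}{1-\lambda m\gamma l}. \tag{4.1}$$

• *Proof of* (a). If $w^0\in S(\xi')$, the same choices give $w^1\in G(w^0,\xi)$ with
$$a_1=0,\qquad b_1\le\lambda\|z-z'\|,\qquad c_1\le\theta\|p-p'\|. \tag{4.2}$$
By (4.1), $S$ is Lipschitz-like.

By (i)–(iv) and Theorem 3.4, each $F_i$ has a Lipschitz retraction $R_i$. For an arbitrary small $w^0=(x,y_1,y_2)$, take
$$w^1:=\big(R_0(y_1,x),\ R_1((y_2,z),y_1),\ R_2((x,p),y_2)\big)\in G(w^0,\xi).$$
The difference $w^1-w^0$ is Lipschitz in $w^0$, uniformly in $\xi$, and vanishes on $S(\xi)$. Hence $|w^1-w^0|\le C'd(w^0,S(\xi))$ near the origin. By (4.1), the mappings $\pi_\xi(w^0):=w^\infty$ satisfy condition (d) of Theorem 3.4. So $S$ has a definable Lipschitz retraction $R$.

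• *Proof of* (b). Put $\nu(\xi):=\|z\|+\gamma\theta\|p\|$. Taking $w^0=0$ and $\xi'=0$ in (4.2) gives a continuous selection $\omega(\xi)\in S(\xi)$ with $|\omega(\xi)|=O(|\xi|)$. By (4.1), its $X$-component has norm at most $\kappa_0\nu(\xi)$.

For small $s>0$, the functions
$$\delta_s(\zeta,v):=d(sv,S(s\zeta))/s$$
are uniformly bounded and uniformly Lipschitz on any fixed bounded set. By (D3) they converge pointwise as $s\downarrow0$, and hence uniformly on bounded sets.

Let $\eta\in(0,1)$. Fix a bounded set containing all pairs $(\zeta,v)$ with $|\zeta|=1$ and $|v-\omega(s\zeta)/s|\le1$ for small $s$. Choose $s_0$ so that $|\delta_s-\delta_{s_0}|\le\eta$ on this set for $s\le s_0$. On the unit sphere, approximate $\zeta\mapsto\omega(s_0\zeta)/s_0$ within $\eta$ by a polynomial mapping. Let $\Phi$ be its positively homogeneous extension of degree one.

The mapping $\Phi$ is semialgebraic and Lipschitz, and $d(\Phi(\xi),S(\xi))\le2\eta|\xi|$ for $|\xi|\le s_0$. Let $x(\xi)$ be the $X$-component of $R(\xi,\Phi(\xi))$. This function is definable and Lipschitz, solves the generalized equation, and satisfies
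$$\|x(\xi)\|\le(\kappa_0+C''\eta)\,\nu(\xi),$$
with $C''$ independent of $\eta$. It remains to take $\eta$ small. □

When the values of $F_0,F_1,F_2$ are convex, only the metric hypotheses of [21, Theorem 4.1] are needed.

**Corollary 4.2.** *Let $T_1,T_2,T$ have closed definable graphs, and let $F_0,F_1,F_2$ have convex values. Suppose that, around the reference points and uniformly in the remaining variables,*

(i) *$T_1$ is metrically regular with modulus $m$;*

(ii) *$T_2$ is Lipschitz-like in $x$ with modulus $l$ and in $p$ with modulus $\theta$;*

(iii) *$T$ is metrically regular in $y_1$ with modulus $\lambda$ and Lipschitz-like in $y_2$ with modulus $\gamma$.*

*If these moduli are positive and $\lambda m\gamma l<1$, then both conclusions of Theorem 4.1 hold.*

*Proof.* Metric regularity means here that, locally,
$$d(x,F_0(y_1))\le m\,d(y_1,T_1(x)),\qquad d(y_1,F_1(y_2,z))\le\lambda\,d(z,T(y_1,y_2)),$$
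with distances taken in the given norms. For $y_1\in F_1(y_2,z)$ it follows that
$$d(y_1,F_1(y_2',z'))\le\lambda\big(\|z-z'\|+\gamma\|y_2-y_2'\|\big).$$
Thus each $F_i$ is Lipschitz-like for the norm $\nu_i$ specified in Theorem 4.1.

Let $\eta>0$. For $y\in F_i(u)$ consider
$$(u,y,u')\mapsto\{y'\in F_i(u'):\ \|y'-y\|\le(1+\eta)\nu_i(u-u')\}.$$
Near the reference point this multifunction has nonempty closed convex values. It is also lower semicontinuous. Indeed, for $u\ne u'$ the points satisfying the strict inequality are dense in the value, and at $u=u'$ the radius tends to zero.

Michael's theorem [15] states that a lower semicontinuous multifunction from a metric space to a Banach space, with nonempty closed convex values, has a continuous selection. Hence $F_i$ is continuously Lipschitz-like for $(1+\eta)\nu_i$. Convexity gives the linear filling property. Apply Theorem 4.1 with $\eta$ small. □

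**Remark 4.3.** (i) Theorem 4.1 also covers nonconvex values. An example is $F_i(u)=f(u)+C$, where $f$ is definable and Lipschitz and $C$ is any closed definable set with the linear filling property. Here $\sigma(u,y,u')=y+f(u')-f(u)$.

(ii) Composition stability is not used. When it holds, every solution $x\in\mathbb S_H(z,p)$ near the reference point lifts to a point of $\mathbb S_{\mathcal E_H}(z,p)$ near $\bar w$. By Remark 3.6, all these solutions then lie on definable Lipschitz selections of $\mathbb S_H$ with a common constant.

### 4.2 Equations under Clarke's rank condition

A convex compact set of surjective matrices need not admit a common subspace on which all of them are invertible; see [4]. The next result therefore cannot be obtained in general by restricting to a subspace and applying Clarke's inverse function theorem.

**Theorem 4.4.** *Let $f:\mathbb R^n\to\mathbb R^k$ be definable and locally Lipschitz. Suppose that every matrix in the Clarke Jacobian $\partial f(\bar x)$ is surjective. Then there is a definable Lipschitz mapping $R$, defined near $(f(\bar x),\bar x)$, such that*
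$$f(R(y,x))=y,\qquad R(f(x),x)=x.$$
*In particular, $R(\cdot,\bar x)$ is a definable Lipschitz local right inverse of $f$.*

*Proof.* Choose a convex compact neighborhood $\mathcal A$ of $\partial f(\bar x)$ consisting of surjective matrices. By the upper semicontinuity of $\partial f$ and the mean value theorem [8, Section 2.6], we have $f(x')-f(x)\in\mathcal A(x'-x)$ for $x,x'$ near $\bar x$.

For each unit vector $e\in\mathbb R^k$, the convex compact set $\{J^\top e:J\in\mathcal A\}$ does not contain 0. By separation, some $v$ satisfies $\langle e,Jv\rangle>1$ for all $J\in\mathcal A$. A partition of unity on the sphere, followed by homogeneous extension, gives a continuous positively homogeneous $v:\mathbb R^k\to\mathbb R^n$ and a constant $C>1$ with
$$\langle r,Jv(r)\rangle\ge|r|^2,\qquad|Jv(r)|\le C|r|\qquad(J\in\mathcal A).$$

The step $x^+:=x-C^{-2}v(f(x)-y)$ then satisfies
$$|f(x^+)-y|^2\le(1-C^{-2})\,|f(x)-y|^2.$$
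For $(y,x)$ near $(f(\bar x),\bar x)$, the iterates stay near $\bar x$ and converge uniformly. Their limit $\pi_y(x)\in f^{-1}(y)$ is continuous in $x$, and $|\pi_y(x)-x|\le C'|f(x)-y|$.

This estimate shows that $f^{-1}$ is Lipschitz-like. Since $f$ is locally Lipschitz, it also gives condition (d) of Theorem 3.4 for $S=f^{-1}$. □

### 4.3 The role of the topological assumptions

In both examples $T_1$ is the identity and $T(y_1,y_2)=\{y_1-y_2\}$, so $m=\lambda=\gamma=1$. The norms are Euclidean, and all reference points are zero.

**Example 4.5.** Let all spaces be $\mathbb C$, and let $T_2(x,p):=\{y:y^2=p^3\}$. Following a branch of $p^{3/2}$ along segments shows that $T_2$ is Lipschitz-like with arbitrarily small modulus. The metric hypotheses of Corollary 4.2 hold, and so does composition stability.

Nevertheless, $\mathbb S_H(0,p)=\{x:x^2=p^3\}$ has no continuous selection near 0. On a small circle, such a selection would have winding number $3/2$.

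**Example 4.6.** The word "continuously" cannot be deleted from Theorem 4.1. Let $P=\mathbb R$, and let the other spaces be $\mathbb R^2$. Let $C$ be the union of the three rays spanned by $(0,-1)$ and $(\pm\sqrt3,1)$, and put
$$T_2(x,p):=C+(0,x_2-p).$$
This multifunction has the linear filling property. The Hausdorff distance between $C$ and $C+(0,t)$ is $\sqrt3|t|/2$, so we can take $l=\theta=\sqrt3/2<1$.

For $p>0$, however,
$$\mathbb S_{\mathcal E_H}(0,p)=\{(x,x,x):\ |x_1|=\sqrt3\,p\}$$
consists of two parallel lines, which approach the origin as $p\downarrow0$. A continuous retraction would map a ball onto a connected set meeting both lines. Thus conclusion (a) fails.

## 5 Conclusions

For definable closed-graph multifunctions in finite dimensions, the linear filling property is exactly what must be added to Lipschitz-likeness to obtain a Lipschitz retraction. It can be verified by a continuous iteration, with no control of Lipschitz constants along the way. For the composite equations of Theorem 4.1, this shows that the semiregularity estimate of [21] is realized by a definable Lipschitz function, with an arbitrarily small loss in the modulus.

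Two questions remain open here. Our proof gives no explicit Lipschitz constant, and for semialgebraic data one would like a bound in terms of the degrees, the dimensions and the filling constant. Also, Theorem 3.4 characterizes retractions. A single Lipschitz selection can exist under weaker conditions, which we have not characterized.
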